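# Chi-Square Tests of Granger Causality with Fewer Sensors than Sources: Finite-Sample Validity and Optimal Power under Random Lead Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Network Localized Granger Causality (NLGC) tests links between $M$ latent sources, observed through $N$ sensors for $T$ samples, by referring a de-biased deviance to a chi-square law. The theorem behind this test fixes the dimensions and inverts the Fisher information. We show that this information is singular whenever $M\ge N+2$. We then construct a modified statistic whose central and non-central chi-square laws hold with far fewer sensors than sources. We assume a stable Gaussian network with in- and out-degrees at most $s$ and a known noise covariance. The lead field has $N\le M$ independent sub-Gaussian rows with a known, well-conditioned covariance. The error of the chi-square approximation is then
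$$O\Big(s^4\log^7(MT)\Big[\frac{\sqrt M}{N}+\frac{M}{N\sqrt T}\Big]\Big).$$
When this bound is small, it also controls the relative error of $p$-values, which gives false discovery rate control over all links. For isotropic Gaussian lead fields and sensor noise, we identify the limiting non-centrality and prove that it is locally maximin optimal at networks of bounded degree, both for $N/M\to0$ and for $N$ proportional to $M$. In that model, no test has non-trivial worst-case power if either term in the bracket diverges.

**Keywords:** MEG, Granger causality, de-biased inference, underdetermined state-space models, asymptotic efficiency

## 1. Introduction

Magnetoencephalography (MEG) is fast enough to follow directed interactions between cortical areas, but it records many sources through few sensors. The NLGC framework of Soleimani et al. (2022) models the sources as a latent sparse vector autoregressive (VAR) process and tests Granger causal (GC) links directly from the sensor data. Its main theorem builds on Sheikhattar et al. (2018) and van de Geer et al. (2014). It states that a de-biased deviance difference is asymptotically chi-square when a link is absent, and non-central chi-square under local alternatives.

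That theorem has three limitations. First, its proof uses the inverse Fisher information (their Eq. (B.10)). We show that this inverse does not exist once the sources outnumber the sensors by two. Second, the dimensions are fixed and consistency of the estimator is assumed. Third, weak convergence does not control the very small $p$-values used in false discovery rate (FDR) control over a large network.

Other work addresses parts of this problem. Zheng and Raskutti (2019), Krampe et al. (2021) and Das and Babadi (2021) study high-dimensional tests when the process is observed directly. The closest inferential result is that of Lyu et al. (2020), who obtain tests and FDR control for a VAR(1) process with measurement error, with one sensor for each source. Dalle and De Castro (2021) give estimation rates under random partial observation. For one fixed mixing matrix, Dasarathy et al. (2013) recover a sparse $M\times M$ matrix from a noiseless sketch whose side is about $\sqrt M$, but give no distribution theory. We know of no earlier chi-square theory for individual links under a fixed mixture with $N\ll M$.

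In this paper, we give such a theory for random lead fields. It is non-asymptotic and uniform over sparse networks. It needs neither a consistency assumption nor a lower bound on the non-zero coefficients. The main step is to replace the inverse Hessian by a truncated inverse of the information *averaged over lead fields*, and to cancel the truncation error exactly through the Yule–Walker equations.

Several ingredients come from earlier work. De-biasing with a known design covariance, including a sample-split version, appears in Javanmard and Montanari (2018). Our initial estimator combines the Yule–Walker linear program of Han et al. (2015) with fresh measurements at each iteration, as in the golfing scheme of Gross (2011). The Gaussian coupling uses martingale embedding, as in Eldan et al. (2020). Non-identifiability through changes of hidden coordinates is a familiar phenomenon (Hayden et al., 2017; Mussabayeva et al., 2026), and Proposition 1 works out its consequences for NLGC.

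## 2. Results

### 2.1. Overview

The model is
$$\mathbf y_t=C\mathbf x_t+\mathbf n_t,\qquad \mathbf x_t=\sum_{k=1}^K A_k\mathbf x_{t-k}+\mathbf w_t,\qquad t=1,\dots,T. \tag{1}$$
The noises $\mathbf n_t\sim\mathcal N(0,R)$ and $\mathbf w_t\sim\mathcal N(0,Q)$ are white and independent, and $Q$ is diagonal. The lead field $C\in\mathbb R^{N\times M}$ and $R$ are known. The parameter $\theta=(A_1,\dots,A_K,Q)$ is unknown.

Here $M$ counts scalar sources, which are grouped into patches of size $r$. The link from a patch $J$ to another patch $I$ is the vector $b=b(\theta)$ of the $q=Kr^2$ coefficients $[A_k]_{ij}$ with $i\in I$, $j\in J$. The null hypothesis is $b=0$. With $s$ a bound on the degrees, put
$$L=\lceil\log(MT)\rceil,\qquad \sigma=\frac{M}{N\sqrt T},\qquad \varepsilon=s^4L^7\Big(\frac{\sqrt M}{N}+\sigma\Big). \tag{2}$$

The results are stated in Section 4.

- **Proposition 1** shows that the classical argument breaks down for every lead field with $M\ge N+2$.
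- **Theorem 1** gives the central and non-central chi-square laws with error $O(\varepsilon)$ for sub-Gaussian lead fields. Corollary 1 deduces FDR control.
- **Theorem 2** gives the exact limiting non-centrality in the isotropic Gaussian model, and shows that no test improves on it at networks of bounded degree.
- **Theorem 3** shows that, in the same model, both ratios in $\varepsilon$ must stay bounded for any test to work.

### 2.2. An Illustrative Example

Let $C$ have independent $\mathcal N(0,1/M)$ entries, with $R=\lambda I$ and $Q=I$. Suppose the tested link is the only one and has size $O(\sigma)$. If $\varepsilon\to0$ and $N/M\to0$, Theorem 2 gives the non-centrality
$$\nu=(1+o(1))\,T\Big(\frac NM\Big)^2\frac{\|b\|^2}{(1+\lambda)^2}.$$
Mixing thus multiplies the effective duration by $(N/M)^2$. For bounded degree, Theorem 1 applies with $N=\sqrt M\log^8M$ and $T=M$. It also applies with $N=M/2$ and $T=\log^{16}M$.

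## 3. Discussion and Concluding Remarks

The chi-square description of GC links can be extended to underdetermined mixtures, with the same $Kr^2$ degrees of freedom, if the de-biasing step is changed. When $s$ and $\log T$ are polylogarithmic in $M$, our requirements $N\gg\sqrt M$ and $T\gg(M/N)^2$ are sharp up to logarithmic factors.

The results have limitations. First, they concern a modified statistic, whose tuning uses the constants of the model class. We make no claim about the limit law of the penalized EM implementation of NLGC. Second, the lead field is random and independent of the network. This is the design of the illustrative simulation in Soleimani et al. (2022), but it excludes ill-conditioned anatomical lead fields. Third, the powers of $s$ and $L$ are not optimized. The bound is not numerically informative for present MEG systems, and it does not vanish as $T\to\infty$ with $M$ and $N$ fixed.

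## 4. Theory and Methods

### 4.1. Main Problem Formulation

Fix $K$, $r$, $\kappa\ge1$ and $\rho\in(0,1)$. Unless stated otherwise, constants and the symbols $\lesssim$, $\asymp$ depend only on these four numbers. The process (1) is stationary, and we assume the following.

**(A1)** The parameter lies in $\Theta_s$, where $s\ge1$. This means that every row and column of each $A_k$ has at most $s$ non-zero entries, that $\kappa^{-1}\le Q_{ii}\le\kappa$, and that the companion matrix satisfies $\|\widetilde A^l\|_{\rm op}\le\kappa\rho^l$ for all $l\ge0$.

**(A2)** We have $N\le M$, and $C$ is independent of the noises. The rows of $\sqrt M\,C$ are independent and centered, with sub-Gaussian norm $\lesssim1$ and a known covariance $\Sigma$. The eigenvalues of $\Sigma$ and $R$ lie in $[\kappa^{-1},\kappa]$.

The lead field is drawn once and is observed. Probabilities include this draw. The *isotropic Gaussian model* is the case of independent $\mathcal N(0,1/M)$ entries and $R=\lambda I$.

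**Notation.** We identify a real matrix sequence $U=(U_l)_{l\in\mathbb Z}$ with $U(\omega)=\sum_lU_le^{-il\omega}$. Products, inverses and adjoints of sequences are taken pointwise in $\omega$. Put
$$\langle U,V\rangle=\sum_l\operatorname{tr}(U_l^\top V_l),\qquad \|U\|^2=\langle U,U\rangle,\qquad |U|_\bullet=\sum_l(1+|l|)\|U_l\|_\bullet ,$$
where $\bullet$ is the operator (op), Frobenius (F) or nuclear ($*$) norm. Let $\mathcal H$ be the Hilbert space of $M\times M$ sequences with $U_{-l}=U_l^\top$.

For an increment $h=(\delta A_1,\dots,\delta A_K,\delta Q)$, $\|h\|$ is the Euclidean norm, and $\|h\|_{\rm op}$ and $\|h\|_*$ are sums over the blocks. We write $b=\iota^\top\theta$, where $\iota$ embeds $\mathbb R^q$ as the link coordinates.

The source and sensor spectra are
$$\Gamma_\theta=HQH^*,\qquad H=\Big(I-\sum_kA_ke^{-ik\omega}\Big)^{-1},\qquad f_\theta=C\Gamma_\theta C^\top+R .$$
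With $\delta A=\sum_k\delta A_ke^{-ik\omega}$, the derivative of $\theta\mapsto\Gamma_\theta$ is
$$Dh=H\,\delta A\,\Gamma+(H\,\delta A\,\Gamma)^*+H\,\delta Q\,H^*.$$

Let $G=[\Gamma_{k'-k}]_{k,k'=1}^K$ and $g=(\Gamma_1,\dots,\Gamma_K)$. The Yule–Walker map
$$\Gamma\mapsto\big(gG^{-1},\ \operatorname{diag}(\Gamma_0-gG^{-1}g^\top)\big)$$
sends $\Gamma_\theta$ to $\theta$. Its derivative $\mathcal Y$ at $\Gamma_\theta$ therefore satisfies
$$\mathcal YD=\mathrm{Id}. \tag{3}$$

### 4.2. Challenges of the Underdetermined Model

**Proposition 1.** *Let $C$ be any fixed lead field, and let $R\succ0$ and $Q\succ0$.*

*(a) If $M\ge N+2$, the Fisher information of $\mathbf y_{1:T}$, and its limit per sample, are singular at every stable $\theta$.*

*(b) Suppose that $M-N\ge(K+1)r$, that the columns of $C$ indexed by $I$ are linearly independent, and that deleting them does not lower the rank of $C$. Then, for each $Q$, almost every stable null parameter has a neighborhood in which every $\theta$ gives the same law of $\mathbf y$ as some null parameter.*

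*Proof.* See Appendix D. ∎

The experiments of Soleimani et al. (2022) have $N=155$, $M=336$, $K=2$ and $r=4$, so they meet both dimension conditions. Part (a) holds at sparse parameters too. Part (b) shows that a restriction such as sparsity is needed even to identify the link.

### 4.3. Proposed Solution

A *block* consists of $n$ sensors and $m$ consecutive samples, stacked into a vector $\mathbf y$. On a block, $C$ and $f$ are restricted to its sensors. Let $\mathcal T(W)=[W_{t-t'}]_{t,t'=1}^m$, and define
$$S_{\theta'}(W)=\frac1m\Big[\mathbf y^\top\mathcal T(W)\mathbf y-\operatorname{tr}\big(\mathcal T(W)\mathcal T(f_{\theta'})\big)\Big],$$
$$\mathcal K(U)=\frac{M^2}{n(n-1)}\operatorname{offdiag}\big(C\Sigma^{-1}U\Sigma^{-1}C^\top\big),$$
where offdiag sets the diagonal to zero.

We form $L$ *pilot blocks* from disjoint sets of $\lfloor N/L^2\rfloor$ sensors and the first $T_0=\lfloor T/L\rfloor$ samples. The *testing block* consists of the remaining sensors and the samples $t>2T_0$. It contains all but a fraction $O(1/L)$ of the data.

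#### 4.3.1. Parameter Estimation

Start from $\theta^{(0)}=(0,\dots,0,I)$, and set $\delta_j=c_1L^3(e^{-j}\sqrt M/N+\sigma)$. The constants $c_1,c_2,c_3$ are chosen in Appendix A. For $j=1,\dots,L$, apply the following steps to pilot block $j$.

1. For each entry of $\Gamma_0,\dots,\Gamma_K$, let $E\in\mathcal H$ be the sequence for which that entry equals $\langle E,\Gamma\rangle$. Estimate the entry by $\langle E,\Gamma_{\theta^{(j-1)}}\rangle+S_{\theta^{(j-1)}}(\mathcal K(E))$. This gives $\widehat\Gamma_0$, $\widehat G$ and the rows $\widehat g_i$ of $\widehat g$.
2. For each $i$, let $\widehat a_i$ minimize $\|a\|_1$ subject to $\|\widehat Ga-\widehat g_i\|_\infty\le c_2\sqrt s\,\delta_j$.
3. Set $Q^{(j)}_{ii}=[\widehat\Gamma_0]_{ii}-\widehat a_i^\top\widehat g_i$. Obtain row $i$ of $(A_1^{(j)},\dots,A_K^{(j)})$ from $\widehat a_i$ by setting entries of modulus at most $c_3s\delta_j$ to zero.

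The pilot estimate is $\widehat\theta=\theta^{(L)}$.

#### 4.3.2. The De-biased Statistic

In this subsection, everything is evaluated at $\widehat\theta$ and on the testing block. We use one of two weight maps:
$$\text{Version I:}\quad\mathcal W(V)=\tfrac12\mathcal K(\varphi^{-2}V),\qquad \varphi(\omega)=\frac{\operatorname{tr}(\Sigma\Gamma(\omega))}{M}+\frac{\operatorname{tr}R}{N};$$
$$\text{Version II:}\quad\mathcal W(V)=\frac{M^2}{2n^2}\,f^{-1}CVC^\top f^{-1}.$$
Version I is available under (A2). Version II is used only in the isotropic Gaussian model with $N\ge M/\kappa$. In Version II, $S_{\widehat\theta}(\mathcal W(Dh))$ is a rescaled, centered Whittle score in the direction $h$.

Define the averaged information $\mathcal J$ by
$$\langle h,\mathcal Jh'\rangle=\mathbb E_C\big\langle\mathcal W(Dh),\,C(Dh')C^\top\big\rangle, \tag{4}$$
where the expectation is over the testing rows of $C$, with the parameter held fixed. In Version I, $\mathcal J=\frac12D^*\varphi^{-2}D$.

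Lemma 4 provides constants $\tau,c>0$ and $c_0\ge2$ such that $0\preceq\mathrm{Id}-\tau\mathcal J\preceq(1-c)\mathrm{Id}$ and $\|(\mathrm{Id}-\tau\mathcal J)h\|_*\le c_0\|h\|_*$. Let $d=\lfloor\log L/(2\log c_0)\rfloor$. For $v\in\mathbb R^q$, put
$$h_v=\tau\sum_{j=0}^{d-1}(\mathrm{Id}-\tau\mathcal J)^j\iota v,\qquad k_v=(\mathrm{Id}-\tau\mathcal J)^d\iota v,\qquad W_v=\mathcal W(Dh_v)+\mathcal K(\mathcal Y^*k_v). \tag{5}$$
The first term of $W_v$ is a truncated Newton step. Truncation keeps the nuclear norm small, which controls the second-order bias. The second term cancels the first-order bias that truncation leaves behind.

Define the vector $\widehat b$, the symmetric matrix $\widehat\Omega$ and the statistic $\mathcal D$ by
$$v^\top\widehat b=v^\top b(\widehat\theta)+S_{\widehat\theta}(W_v),\qquad v^\top\widehat\Omega v=\frac2{m^2}\operatorname{tr}\big[(\mathcal T(W_v)\mathcal T(f_{\widehat\theta}))^2\big],\qquad \mathcal D=\widehat b^\top\widehat\Omega^{-1}\widehat b .$$
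Soleimani et al. (2022, Eq. (B.4)) reduce their de-biased deviance to a quadratic form in a Newton-corrected estimate, and $\mathcal D$ is the counterpart of that form. Let $\widehat\nu=b^\top\widehat\Omega^{-1}b$. If any step is undefined, set $\mathcal D=\widehat\nu=0$.

### 4.4. Statistical Characterization of the Test

**Theorem 1.** *Assume (A1) and (A2), and let $\varepsilon$ be below a sufficiently small constant. For either version and every link, there is, on an enlarged probability space, a vector $\xi\sim\mathcal N(0,I_q)$ independent of $(C,\widehat\theta)$ such that*
$$\widehat\Omega\asymp\sigma^2I_q\qquad\text{and}\qquad\big\|\widehat\Omega^{-1/2}(\widehat b-b)-\xi\big\|\lesssim\varepsilon/\sqrt L \tag{6}$$
*with probability at least $1-(MT)^{-5}$. Consequently, uniformly over $\Theta_s$:*

*(a) If $b=0$, then $\sup_x|\mathbb P(\mathcal D\le x)-F_{\chi^2(q)}(x)|\lesssim\varepsilon$. Moreover, $p=1-F_{\chi^2(q)}(\mathcal D)$ satisfies*
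$$|\mathbb P(p\le u)-u|\lesssim\varepsilon u\qquad\text{for }(MT)^{-4}\le u\le1 .$$

*(b) For every $b$, we have $\sup_x|\mathbb P(\mathcal D\le x)-\mathbb E\,F_{\chi^2(q,\widehat\nu)}(x)|\lesssim\varepsilon$. On the event (6), $\widehat\nu\asymp\|b\|^2/\sigma^2$.*

*Proof.* See Appendix B. ∎

By Markov's inequality, the two bounds on distribution functions also hold conditionally on $C$, outside a set of lead fields of probability at most $(MT)^{-3}$. This set may depend on $\theta$.

**FDR control.** Suppose that $n_*\le M^2$ links are tested. The procedure of Benjamini and Yekutieli (2001) is the step-up rule with thresholds $t_k=k\alpha/(n_*\sum_{j\le n_*}j^{-1})$.

**Corollary 1.** *Under the conditions of Theorem 1, for $T^{-4}\le\alpha<1$, this procedure has FDR at most $(1+O(\varepsilon))\alpha$.*

*Proof.* See Appendix B. ∎

**Test strength.** Let $\mathcal J_\theta$ denote (4) evaluated at $\theta$, and put
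$$\bar{\mathcal I}_\theta=(\iota^\top\mathcal J_\theta^{-1}\iota)^{-1},\qquad\nu(\theta)=\sigma^{-2}\,b^\top\bar{\mathcal I}_\theta\,b .$$
Let $\pi_\alpha(\nu)$ be the probability that a $\chi^2(q,\nu)$ variable exceeds the $(1-\alpha)$-quantile of $\chi^2(q)$.

**Theorem 2.** *Consider a sequence of isotropic Gaussian models with $\varepsilon\to0$. Suppose that either $N/M\to0$ and Version I is used, or $N\ge M/\kappa$ and Version II is used.*

*(a) Uniformly over $\Theta_s$, $\sigma^{-2}\widehat\Omega-\bar{\mathcal I}_\theta^{-1}\to0$ in probability. Hence $\mathcal D\xrightarrow{d}\chi^2(q,\nu)$ whenever $\nu(\theta)\to\nu<\infty$.*

*(b) Fix $s_0$, $\alpha\in(0,1)$ and $\nu,\gamma>0$. There is a number $s_1$, independent of the dimensions, with the following property. Let $\theta_0\in\Theta_{s_0}$ be any sequence of null parameters. Let $\psi$ be any sequence of tests based on $(C,\mathbf y_{1:T})$ with $\limsup\mathbb E_{\theta_0}\psi\le\alpha$. Then*
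$$\liminf\ \inf_{\theta\in\mathcal A}\mathbb E_\theta\psi\le\pi_\alpha(\nu)+\gamma ,$$
*where $\mathcal A$ consists of the $\theta$ with $\nu(\theta)\ge\nu$ that differ from $\theta_0$ in at most $s_1$ coordinates, each by at most $s_1\sigma$.*

*Proof.* See Appendix C. ∎

The alternatives in (b) eventually lie in $\Theta_{s_0+s_1}$, after a slight enlargement of $\kappa$ and $\rho$. By (a), the test based on $\mathcal D$ and tuned to that class has limiting power at least $\pi_\alpha(\nu)$ against all of them. It is therefore locally maximin, even among tests that know $\theta_0$.

**Theorem 3.** *In the isotropic Gaussian model, let $\kappa\ge2\rho^{-K}$ and $0<\delta\le1/2$. For every $T$ and every test $\psi$,*
$$\inf_{\theta\in\Theta_1,\ \|b\|=\delta}\mathbb E_\theta\psi-\sup_{\theta\in\Theta_1,\ b=0}\mathbb E_\theta\psi\ \lesssim\ \min\Big\{\frac\delta\sigma,\ \frac N{\sqrt M}\Big\}.$$

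*Proof.* See Appendix D. ∎

## Appendix A. Parameter Estimation

In Appendices A–C, $\varepsilon$ is small. Since $N\le M$, this gives $M,T\ge L^{14}/\varepsilon^2$ and $\sigma\ge T^{-1/2}$. "With high probability" means with probability $1-O((MT)^{-10})$. By Markov's inequality, a bound on the $p$th moment norm $\|\cdot\|_{L^p}$ with $p=10L$ holds with high probability, up to a factor $e$.

We use the following standard facts (Vershynin, 2018), for $p\ge2$.

- A sum of $n\ge p$ independent centered variables with sub-exponential norms $O(1)$ has $L^p$ norm $O(\sqrt{pn})$.
- For a standard Gaussian vector $\zeta$, we have $\|\zeta^\top B\zeta-\operatorname{tr}B\|_{L^p}\lesssim\sqrt p\|B\|_F+p\|B\|_{\rm op}$ (Hanson–Wright).
- A centered 1-Lipschitz function of $\zeta$ has $L^p$ norm $O(\sqrt p)$.
- Under (A2), $\|C\|_{\rm op}\lesssim1$ with probability at least $1-2e^{-M}$.

### Appendix A.1. Regularity of the Model

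**Lemma 1.** *There are constants $\eta_0>0$ and $\rho_1<1$ such that the following hold at all parameters within $\|\cdot\|_{\rm op}$-distance $\eta_0$ of some $\theta\in\Theta_s$.*

*(i) $\|H_l\|_{\rm op}\lesssim\rho_1^{\,l}$, $\Gamma(\omega)\asymp I$, $G\asymp I$ and $|\varphi^{\pm1}|_{\rm op}\lesssim1$. If $\|C\|_{\rm op}\lesssim1$, then $|f^{\pm1}|_{\rm op}\lesssim1$.*

*(ii) For two such parameters $\theta'$ and $\theta'+h$ near the same $\theta$, we have $|\Gamma_{\theta'+h}-\Gamma_{\theta'}|_{\rm op}\lesssim\|h\|_{\rm op}$ and*
$$|\Gamma_{\theta'+h}-\Gamma_{\theta'}-D_{\theta'}h|_\bullet\lesssim\|h\|_{\rm op}\|h\|_\bullet,\qquad\bullet\in\{{\rm op},*\}.$$

*(iii) $\|Dh\|\asymp\|h\|$, $\|\mathcal Y^*h\|\lesssim\|h\|$, $|Dh|_*+|\mathcal Y^*h|_*\lesssim\|h\|_*$, and $\|D^*U\|_*\lesssim\sup_\omega\|U(\omega)\|_*$.*

*Proof.* At $\theta$, $H_l$ is a block of $\widetilde A^l$. Take $\rho<\rho_1<1$. For small $\delta A$, the perturbed transfer function $H\sum_j(\delta A\,H)^j$ converges in the Banach algebra of causal sequences with norm $\sum_l\rho_1^{-l}\|U_l\|_{\rm op}$. This gives the geometric decay.

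Since $H^{\pm1}$ and $Q^{\pm1}$ are bounded, $\Gamma\asymp I$. The same then holds for its Toeplitz section $G$. The functions $\varphi$ and $f$ are bounded below and have three bounded derivatives. So do their inverses, whose Fourier coefficients are therefore $O((1+|l|)^{-3})$. This proves (i).

For (ii), use the resolvent identity $H_{\theta'+h}-H_{\theta'}=H_{\theta'+h}\,\delta A\,H_{\theta'}$ twice, together with $|UV|_\bullet\le|U|_{\rm op}|V|_\bullet$.

The maps in (iii) are finite compositions of multiplication by bounded factors, transposition, and extraction or insertion of blocks, diagonals and lags $|l|\le K$. Each operation is bounded in the stated norms. The lower bound on $\|Dh\|$ follows from (3). ∎

### Appendix A.2. Concentration over the Lead Field

**Lemma 2.** *On a block of $n$ sensors, let $U,\Delta\in\mathcal H$ be deterministic and $2\le p\le n$. Then $\langle\mathcal K(U),C\Delta C^\top\rangle$ has mean $\langle U,\Delta\rangle$, and*
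$$\big\|\langle\mathcal K(U),C\Delta C^\top\rangle-\langle U,\Delta\rangle\big\|_{L^p}\lesssim\frac{p\sqrt M}{n}|U|_*|\Delta|_{\rm op},\qquad\big\|\,|CUC^\top|_F\big\|_{L^p}\lesssim\frac nM|U|_* .$$

*Proof.* Conjugating $U$ and $\Delta$ by $\Sigma^{\pm1/2}$ reduces the claims to $\Sigma=I$. By the triangle inequality and the singular value decomposition, it suffices to treat one lag and $U=uv^\top$ with unit vectors $u,v$.

Let $z_a$ be the rows of $\sqrt M\,C$. Put $\alpha_a=(u^\top z_a)z_a-u$ and $\beta_a=(v^\top z_a)z_a-v$. These vectors are centered and have sub-exponential one-dimensional marginals. The inner product equals
$$u^\top\Delta v+\frac1n\sum_a\big(\alpha_a^\top\Delta v+u^\top\Delta\beta_a\big)+\frac1{n(n-1)}\sum_{a\ne a'}\alpha_a^\top\Delta\beta_{a'} .$$
This gives the mean. The middle term has $L^p$ norm $O(\sqrt{p/n}\,\|\Delta\|_{\rm op})$.

The last sum is four times the average, over all subsets $\mathcal S$ of the sensors, of $\alpha^\top\Delta\beta$, where $\alpha=\sum_{a\in\mathcal S}\alpha_a$ and $\beta=\sum_{a\notin\mathcal S}\beta_a$. These two vectors are independent. Conditioning on $\beta$, and then applying Minkowski's inequality over the rows of $\Delta$, gives
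$$\|\alpha^\top\Delta\beta\|_{L^p}\lesssim\sqrt{pn}\,\big\|\,\|\Delta\beta\|\,\big\|_{L^p}\lesssim pn\|\Delta\|_F\le pn\sqrt M\|\Delta\|_{\rm op}.$$
As $n\le M$, the first bound follows.

For the second bound, $\|Cuv^\top C^\top\|_F=\|Cu\|\|Cv\|$. Both $\|Cu\|^2$ and $\|Cv\|^2$ have $L^p$ norm $O(n/M)$. ∎

Let $\Delta^{[m]}_l=(1-|l|/m)_+\Delta_l$, so that $\sum_l\|\Delta^{[m]}_l-\Delta_l\|_{\rm op}\le|\Delta|_{\rm op}/m$. The definition of $S$ gives
$$S_{\theta'}(W)=S_\theta(W)+\langle W,C\Delta^{[m]}C^\top\rangle,\qquad\Delta=\Gamma_\theta-\Gamma_{\theta'} . \tag{A.1}$$

### Appendix A.3. Accuracy of the Pilot

**Lemma 3.** *With probability $1-O((MT)^{-7})$, $\|\widehat\theta-\theta\|_{\rm op}\lesssim\eta:=s^2L^3\sigma$.*

*Proof.* Suppose first that Step 1 has entrywise error at most $\delta=\delta_j$. The true row $a_i$ satisfies $Ga_i=g_i$, $\|a_i\|_0\le Ks$ and $\|a_i\|_1\lesssim\sqrt s$. It is therefore feasible in Step 2 if $c_2$ is large enough.

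Hence $\|\widehat a_i\|_1\le\|a_i\|_1$. The error $x=\widehat a_i-a_i$ then obeys $\|x\|_1\le2\sqrt{Ks}\|x\|$ and $\|Gx\|_\infty\lesssim\sqrt s\,\delta$. From $\|x\|^2\lesssim x^\top Gx$ we get $\|x\|\lesssim s\delta$.

For $c_3$ large enough, thresholding removes every entry outside the true support and leaves entrywise error $O(s\delta)$. The error in $Q_{ii}$ is at most $\delta+\|\widehat a_i\|_1\delta+\|x\|\|g_i\|\lesssim s\delta$. Row and column sparsity now give
$$\|\theta^{(j)}-\theta\|_{\rm op}\lesssim s^2\delta_j, \tag{A.2}$$
with a constant that does not depend on $c_1$.

We verify the entrywise bound by induction. The rows of $C$ in block $j$ are independent of $\theta^{(j-1)}$. Thus Lemma 2 applies conditionally to the second term of (A.1), with $\Delta=\Gamma_\theta-\Gamma_{\theta^{(j-1)}}$. The first term does not involve $\theta^{(j-1)}$. Given $C$, Hanson–Wright bounds it by $O(\sqrt{L/T_0}\,|\mathcal K(E)|_F)$, and Lemma 2 gives $|\mathcal K(E)|_F\lesssim L^2M/N$. With high probability, each entry therefore has error
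$$\lesssim\big(L^3\sqrt M/N+L/T\big)|\Delta|_{\rm op}+L^3\sigma .$$

For $j=1$ we have $|\Delta|_{\rm op}\lesssim1$, so the error is at most $\delta_1$ if $c_1$ is large. For $j>1$, (A.2) and Lemma 1 give $|\Delta|_{\rm op}\lesssim s^2\delta_{j-1}\le es^2\delta_j$. The error is then $O(\varepsilon\delta_j+L^3\sigma)$, which is at most $\delta_j$.

A union bound covers the $O(LM^2)$ entries. Finally, $e^{-L}\le\sigma$ gives $\delta_L\lesssim L^3\sigma$. ∎

## Appendix B. Proof of Theorem 1

### Appendix B.1. The Averaged Information and the Weights

**Lemma 4.** *Fix a parameter in the neighborhood of Lemma 1. In either version, $\mathcal J\asymp\mathrm{Id}$ and $\|\mathcal Jh\|_*\lesssim\|h\|_*$. As an operator on Euclidean space, $\mathcal J$ is Lipschitz in the parameter with respect to $\|\cdot\|_{\rm op}$.*

*There are deterministic $U_v\in\mathcal H$, linear in $v$, with*
$$D^*U_v=\iota v,\qquad\sup_\omega\|U_v(\omega)\|_*\lesssim\sqrt L\,\|v\|. \tag{B.1}$$
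*For each deterministic $\Delta\in\mathcal H$, with high probability and for all unit $v$,*
$$\big|\langle W_v,C\Delta C^\top\rangle-\langle U_v,\Delta\rangle\big|\lesssim L^{3/2}\frac{\sqrt M}N|\Delta|_{\rm op}, \tag{B.2}$$
$$|W_v|_F\lesssim\sqrt L\,\frac MN,\qquad\|W_v\|\lesssim\frac MN,\qquad\|\mathcal K(\mathcal Y^*k_v)\|\lesssim\frac MN\big((1-c)^d+\sqrt\varepsilon\big). \tag{B.3}$$

*Proof.* In Version I, $\mathcal J=\frac12D^*\varphi^{-2}D$, and its three properties follow from Lemma 1 and the resolvent identity.

In Version II, put $\Psi=C^\top f^{-1}C$, so that
$$\mathcal Jh=\frac{M^2}{2n^2}D^*\,\mathbb E[\Psi(Dh)\Psi],\qquad M/n\asymp1 .$$
The Woodbury identity gives
$$\Psi=\Gamma^{-1}-\Gamma^{-1}P\Gamma^{-1},\qquad P=(\Gamma^{-1}+C^\top C/\lambda)^{-1}. \tag{B.4}$$
Thus $0\preceq\Psi\preceq\Gamma^{-1}$. This yields both upper bounds on $\mathcal J$. Lipschitz continuity follows because the variation of $\Psi$ with respect to $\Gamma$ is $-\Psi\,\delta\Gamma\,\Psi$.

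On the event $\|C\|_{\rm op}\le3$, we have $\langle\Psi V\Psi,V\rangle\gtrsim\|\operatorname{offdiag}(CVC^\top)\|^2$. The right side has mean $n(n-1)\|V\|^2/M^2$, of which the complementary event contributes $O(e^{-cM})\|V\|^2$. Hence $\mathcal J\gtrsim\mathrm{Id}$.

We also need concentration in Version II. Since $PC^\top CP\preceq\lambda P$, we have $\|CP\|_{\rm op}\lesssim1$. Differentiating (B.4) then shows that $C\mapsto\Psi(\omega)$ is globally $O(1)$-Lipschitz in Frobenius norm. Gaussian concentration gives
$$\big\|\langle\Psi V\Psi,\Delta\rangle-\mathbb E\langle\Psi V\Psi,\Delta\rangle\big\|_{L^p}\lesssim\sqrt{p/M}\,\|V\|\,|\Delta|_{\rm op}. \tag{B.5}$$

In both versions, (5) gives $\mathcal Jh_v+k_v=\iota v$. For unit $v$, it also gives
$$\|h_v\|\lesssim1,\qquad\|k_v\|\le(1-c)^d,\qquad\|h_v\|_*+\|k_v\|_*\lesssim c_0^d\le\sqrt L .$$
Define
$$U_v=\tfrac12\varphi^{-2}Dh_v+\mathcal Y^*k_v\quad\text{(I)},\qquad U_v=\frac{M^2}{2n^2}\mathbb E[\Psi(Dh_v)\Psi]+\mathcal Y^*k_v\quad\text{(II)}.$$
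Then (B.1) follows from (3) and Lemma 1. The bound (B.2) follows from Lemma 2 and (B.5), applied to a basis of $\mathbb R^q$.

For (B.3), let $|U|_*\lesssim\sqrt L$. With high probability, Lemma 2 gives $|\mathcal K(U)|_F\lesssim\sqrt L\,M/N$ and
$$\|\mathcal K(U)\|^2=\frac{M^2}{n(n-1)}\big\langle\mathcal K(U),C\Sigma^{-1}U\Sigma^{-1}C^\top\big\rangle\lesssim\frac{M^2}{N^2}\big(\|U\|^2+\varepsilon\big). \tag{B.6}$$
This covers every term except $\mathcal W(Dh_v)$ in Version II. For that term, use $\|C\|_{\rm op}\lesssim1$ and $|f^{-1}|_{\rm op}\lesssim1$. ∎

### Appendix B.2. Gaussian Coupling

**Lemma 5.** *Let $\zeta$ be a standard Gaussian vector of dimension at least $q$. Let $B_1,\dots,B_q$ be symmetric, with $2\operatorname{tr}(B_aB_{a'})=\mathbf 1_{a=a'}$ and $\|B_a\|_{\rm op}\le\beta$. Put $Z_a=\zeta^\top B_a\zeta-\operatorname{tr}B_a$. Then $\zeta$ can be coupled with $\xi\sim\mathcal N(0,I_q)$ so that $\|Z-\xi\|_{L^p}\lesssim p\beta$ for $2\le p\le\beta^{-2}$.*

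*Proof.* Write $\zeta=w_1$ for a Brownian motion $w$. By Itô's formula, $Z=\int_0^1F_t\,dw_t$, where $F_t$ has rows $2w_t^\top B_a$. Take a measurable polar decomposition $F_t=\Lambda_t^{1/2}O_t$, with $\Lambda_t=F_tF_t^\top$ and $O_tO_t^\top=I_q$. By Lévy's characterization, $\xi=\int_0^1\sqrt{2t}\,O_t\,dw_t$ is standard Gaussian.

The entries of $\Lambda_t$ are $4w_t^\top B_aB_{a'}w_t$, and $\mathbb E\Lambda_t=2tI$. Hanson–Wright gives
$$\|\Lambda_t-2tI\|_{L^p}\lesssim t(\sqrt p\,\beta+p\beta^2)\lesssim t\sqrt p\,\beta .$$
Also $\|\Lambda_t^{1/2}-\sqrt{2t}\,I\|_F\le\|\Lambda_t-2tI\|_F/\sqrt{2t}$. The square root of the quadratic variation of $Z-\xi$ therefore has $L^p$ norm $O(\sqrt p\,\beta)$. The Burkholder–Davis–Gundy inequality, whose constant is $O(\sqrt p)$ for continuous martingales, completes the proof. ∎

### Appendix B.3. Proof of (6)

*Separating the testing data.* The states $(\mathbf x_t,\dots,\mathbf x_{t-K+1})$ at times $T_0$ and $2T_0$ have mutual information $-\frac12\log\det(I-BB^\top)$, where $B=G^{-1/2}\widetilde A^{T_0}G^{1/2}$. This is $O(M\rho^{2T_0})$.

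By the Markov property, Pinsker's inequality and maximal coupling, we may replace $(\mathbf x_t,\mathbf n_t)_{t>2T_0}$ by a copy independent of $C$ and of the pilot data. The copy differs from the original with probability $O(\sqrt M\rho^{T_0})=O((MT)^{-10})$.

Condition on the pilot data and pilot rows, and assume the conclusion of Lemma 3. The testing rows keep their law, so Lemma 4 applies at $\widehat\theta$.

*Bias.* Let $\Delta=\Gamma_\theta-\Gamma_{\widehat\theta}$ and $\|v\|=1$. By (A.1) and (B.1),
$$\begin{aligned}v^\top(\widehat b-b)-S_\theta(W_v)={}&\big[\langle W_v,C\Delta^{[m]}C^\top\rangle-\langle U_v,\Delta^{[m]}\rangle\big]\\&+\langle U_v,\Delta^{[m]}-\Delta\rangle+\langle U_v,\Delta-D(\theta-\widehat\theta)\rangle .\end{aligned}$$
By Lemmas 1 and 4, with high probability the right side is at most a constant times
$$L^{3/2}\eta\frac{\sqrt M}N+\frac{\sqrt L\,\eta}T+\sqrt L\,\eta^2\lesssim\frac{\sigma\varepsilon}{\sqrt L}. \tag{B.7}$$

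*Variance.* Condition also on all of $C$. The testing vector is Gaussian with covariance $\Xi=\mathcal T(f_\theta)$, and $\Xi\asymp I$ with high probability. The conditional variance of $S_\theta(W_v)$ is
$$v^\top\Omega v:=2m^{-2}\operatorname{tr}[(\mathcal T(W_v)\Xi)^2]\asymp m^{-2}\|\mathcal T(W_v)\|_F^2 .$$
By (B.3), this is $O(\sigma^2)$.

For a lower bound, let $X=C(D\iota v)C^\top$. Apply (B.1) and (B.2) with $\Delta=(D\iota v)^{[m]}$, using bilinearity to cover all $v$. With high probability,
$$m^{-1}\operatorname{tr}(\mathcal T(W_v)\mathcal T(X))\ge1/2 .$$
Lemma 2 gives $\|\mathcal T(X)\|_F\lesssim\sqrt m\,N/M$. By Cauchy–Schwarz, $\|\mathcal T(W_v)\|_F\gtrsim\sqrt m\,M/N$. Hence $\Omega\asymp\sigma^2I$.

The matrix $\mathcal T(f_{\widehat\theta})$ lies between $(1\pm O(\eta))\Xi$. For symmetric $B$, the map $\Xi\mapsto\operatorname{tr}[(B\Xi)^2]$ is monotone on positive matrices. Thus $\widehat\Omega$ lies between $(1\pm O(\eta))\Omega$. It follows that $\widehat\Omega\asymp\sigma^2I$ and $\widehat\Omega^{-1/2}\Omega^{1/2}=I+O(\eta)$.

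*Normal approximation.* The vector $Z=\Omega^{-1/2}(S_\theta(W_{e_a}))_{a\le q}$ has the form required by Lemma 5, with
$$\beta\lesssim\frac{\max_a|W_{e_a}|_F}{m\sigma}\lesssim\sqrt{L/T}.$$
Apply that lemma conditionally on $C$ and the pilot data. Where one of the preceding events fails, take an independent standard Gaussian $\xi$. The conditional law of $\xi$ is then always $\mathcal N(0,I_q)$, which gives the stated independence.

With high probability, $\|Z-\xi\|\lesssim L^{3/2}/\sqrt T$ and $\|\xi\|\lesssim\sqrt L$. Together with (B.7), this gives
$$\|\widehat\Omega^{-1/2}(\widehat b-b)-\xi\|\lesssim\varepsilon/\sqrt L+L^{3/2}/\sqrt T+\eta\sqrt L\lesssim\varepsilon/\sqrt L .$$
The failure probabilities sum to $O((MT)^{-7})\le(MT)^{-5}$. This proves (6).

### Null Hypothesis

If $b=0$, then $|\sqrt{\mathcal D}-\|\xi\||\lesssim\varepsilon/\sqrt L$ on the event (6). The density of $\|\xi\|$ is bounded, which gives the first claim of (a).

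The hazard rate of $\|\xi\|$ at $t$ is $O(1+t)$. A tail probability $u\ge(MT)^{-4}$ corresponds to $t\lesssim\sqrt L$. Shifting such a $t$ by $O(\varepsilon/\sqrt L)$ multiplies the tail probability by $1+O(\varepsilon)$. The failure probability $(MT)^{-5}$ is at most $\varepsilon u$, so the second claim follows.

### Alternative Hypothesis

On the event (6), $|\sqrt{\mathcal D}-\|\xi+\widehat\Omega^{-1/2}b\||\lesssim\varepsilon/\sqrt L$. The matrix $\widehat\Omega$ is a function of $(C,\widehat\theta)$. Given these, $\|\xi+\widehat\Omega^{-1/2}b\|^2$ has law $\chi^2(q,\widehat\nu)$. The density of $\|\xi+\mu\|$ is bounded uniformly in $\mu$, and (b) follows. ∎

### Proof of Corollary 1

Put $t_0=0$. A null link with $p\in(t_{k-1},t_k]$ can be rejected only if there are at least $k$ rejections. Its contribution to the FDR is therefore at most
$$\sum_{k\le n_*}\frac{\mathbb P(t_{k-1}<p\le t_k)}k=\sum_{k<n_*}\frac{\mathbb P(p\le t_k)}{k(k+1)}+\frac{\mathbb P(p\le t_{n_*})}{n_*}\le(1+O(\varepsilon))\frac{\alpha}{n_*}.$$
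The last step uses Theorem 1(a), which applies because $t_1\ge(MT)^{-4}$. Summing over the null links proves the claim. ∎

## Appendix C. Proof of Theorem 2

Since $\varepsilon\to0$, we have $L,d\to\infty$, $n/N\to1$ and $m/T\to1$.

### Appendix C.1. Two Approximations

Write $\mathcal T(U)=\sum_l\mathsf S_l\otimes U_l$, where the $\mathsf S_l$ are truncated shift matrices. The matrix $\mathsf S_l\mathsf S_{l'}-\mathsf S_{l+l'}$ has at most $|l'|$ non-zero entries, each of modulus one. Hence
$$\|\mathcal T(f)\mathcal T(W)-\mathcal T(fW)\|_F\le|f|_{\rm op}|W|_F .$$
Apply this to $W$ and to $f^{-1}W$, and use $\|\mathcal T(U)\|_F\le\sqrt m\,|U|_F$. For Hermitian $W$ and $\|C\|_{\rm op}\lesssim1$, we obtain
$$\frac1m\operatorname{tr}\big[(\mathcal T(f)^{\pm1}\mathcal T(W))^2\big]=\langle W,f^{\pm1}Wf^{\pm1}\rangle+O\big(|W|_F^2/\sqrt m\big). \tag{C.1}$$

Next, fix a parameter as in Lemma 1 and a deterministic $h$ with $\|h\|=O(1)$ and $\|h\|_*=O(\sqrt L)$. Put $X=C(Dh)C^\top$ and $W^\circ=\frac{M^2}{2n^2}f^{-1}Xf^{-1}$. We claim that, uniformly,
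$$\|\mathcal W(Dh)-W^\circ\|=o_{\mathbb P}(M/N),\qquad\langle W^\circ,X\rangle=\langle h,\mathcal Jh\rangle+o_{\mathbb P}(1). \tag{C.2}$$
We also claim that the second relation holds, with the same $\mathcal J$, when all $N$ sensors are used.

*Version I.* Hanson–Wright and a net of the unit sphere give
$$\mathbb E\|C\Gamma_lC^\top-M^{-1}\operatorname{tr}(\Gamma_l)I\|_{\rm op}\lesssim\sqrt{N/M}\,\|\Gamma_l\|_{\rm op}.$$
Hence $\sup_\omega\|f-\varphi I\|_{\rm op}=o_{\mathbb P}(1)$. By (B.6), the off-diagonal part of $X$ has norm $O_{\mathbb P}(N/M)$. Decomposing $Dh$ into rank-one terms shows that the diagonal part has norm $O_{\mathbb P}(\sqrt{LN}/M)=o_{\mathbb P}(N/M)$. This proves the first relation. Pairing it with $X$ and applying Lemma 2 proves the second. The argument applies equally to all $N$ sensors.

*Version II.* The first relation is an identity, and the second follows from (B.5). To pass to all $N$ sensors, let $C'$ contain the pilot rows, and index (B.4) by the number of sensors. Then
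$$0\preceq P_n-P_N\preceq P_nC'^\top C'P_n/\lambda,\qquad\mathbb E\,C'^\top C'\preceq I/L .$$
Since $C'$ is independent of $P_n$, we get $\mathbb E(\Psi_N-\Psi_n)\lesssim I/L$. For Hermitian $V$,
$$0\le\mathbb E\operatorname{tr}\big[(V\Psi_N)^2-(V\Psi_n)^2\big]=\mathbb E\operatorname{tr}\big[V(\Psi_N-\Psi_n)V(\Psi_N+\Psi_n)\big]\lesssim\|V\|_F^2/L .$$
The averaged information therefore changes by $o(1)$, which proves the claim.

### Appendix C.2. The Limiting Non-centrality

Condition on a pilot satisfying Lemma 3, and work at $\widehat\theta$. By (B.3) and (C.2) with $h=h_v$, we have $\|W_v-W^\circ\|=o_{\mathbb P}(M/N)$. Then (C.1) gives
$$v^\top\widehat\Omega v=\frac2m\langle W^\circ,fW^\circ f\rangle+o_{\mathbb P}(\sigma^2)=\sigma^2\big(\langle h_v,\mathcal Jh_v\rangle+o_{\mathbb P}(1)\big).$$
Here $h_v=\mathcal J^{-1}(\iota v-k_v)$ with $\|k_v\|\to0$. By Lemma 4, $\mathcal J_{\widehat\theta}-\mathcal J_\theta\to0$. This proves the convergence of $\sigma^{-2}\widehat\Omega$, and Theorem 1(b) completes the proof of (a).

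### Appendix C.3. Sparse Least Favorable Directions

We now work at $\theta_0$. Call a bounded sequence of vectors *local* if, for each $t>0$, its terms are eventually within $t$ of vectors with $O_t(1)$ non-zero entries. We show that $\mathcal J^{-1}\iota v$ is local, with bounds that are uniform over $\Theta_{s_0}$.

Truncate $H$ at a large fixed lag. This changes $\Gamma$ and $D$ arbitrarily little. The truncated $H$ and $\Gamma$ have boundedly many non-zero entries in each row and column, on a pattern that does not depend on $\omega$. In Version I, $\varphi$ is scalar, so it follows that $\mathcal J$ maps coordinate vectors to local vectors.

In Version II, we must also approximate $\mathbb E[\Psi e_ie_j^\top\Psi]$. By Lipschitz concentration, the cross-covariance matrix of $\Psi e_i$ and $\Psi e_j$ has operator norm $O(1/M)$. Its Frobenius norm is therefore $O(M^{-1/2})$. So we may replace $\mathbb E[\Psi e_ie_j^\top\Psi]$ by $(\mathbb E\Psi)e_ie_j^\top(\mathbb E\Psi)$.

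On the event $\|C\|_{\rm op}\le3$, approximate $f^{-1}$ by a fixed polynomial in $f$, and then truncate $\Gamma$. The complementary event contributes $o(1)$ to the expectations. Thus $\mathbb E\Psi$ is close in operator norm, uniformly in $\omega$, to the expectation of a fixed polynomial in $C^\top C$ and the truncated $\Gamma$. By Wick's formula, that expectation is a scalar combination of words of bounded length in the truncated $\Gamma$ and its transpose. It has boundedly many non-zero entries in each row and column. Again, $\mathcal J$ maps coordinate vectors to local vectors.

Since $\mathcal J$ is bounded, it preserves locality, and so does every fixed polynomial in $\mathcal J$. The spectrum of $\mathcal J$ lies in a fixed compact subset of $(0,\infty)$. Polynomial approximation of $1/x$ shows that $\mathcal J^{-1}$ preserves locality too.

The direction $\mathcal J^{-1}\iota\bar{\mathcal I}v$ has link coordinates $v$, and its quadratic form in $\mathcal J$ equals $v^\top\bar{\mathcal I}v$. Approximate these directions on a basis of $\mathbb R^q$, and restore their link coordinates. For any small $t>0$, this gives directions $h'_v$, linear in $v$ and supported on $O_t(1)$ coordinates, such that eventually
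$$\iota^\top h'_v=v,\qquad\langle h'_v,\mathcal Jh'_v\rangle=:v^\top\mathcal I'v,\qquad(1-t)\bar{\mathcal I}\preceq\mathcal I'\preceq(1+t)\bar{\mathcal I}. \tag{C.3}$$

### Appendix C.4. The Power Bound

Pass to a subsequence along which $\bar{\mathcal I}$ and $\mathcal I'$ converge, and use the same symbols for their limits. We now use all sensors and samples. Let $\theta_v=\theta_0+\sigma h'_v$, $\Xi_v=\mathcal T(f_{\theta_v})$ and $B_v=\Xi_0^{-1/2}(\Xi_v-\Xi_0)\Xi_0^{-1/2}$.

By Lemmas 1 and 2, $\|B_v\|_{\rm op}=O_{\mathbb P}(\sigma)$. In Frobenius norm, $B_v$ differs from the linear term
$$\sigma\,\Xi_0^{-1/2}\,\mathcal T\big(C(Dh'_v)C^\top\big)\,\Xi_0^{-1/2}$$
by $O_{\mathbb P}(\sigma^2\sqrt T\,N/M)=O_{\mathbb P}(\sigma)$. By (C.1)–(C.3), $\frac12\|B_v\|_F^2\to v^\top\mathcal I'v$ in probability.

The law of $C$ does not depend on $\theta$. With $\zeta=\Xi_0^{-1/2}\mathbf y$, the log-likelihood ratio under $\theta_0$ is therefore
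$$-\tfrac12\log\det(I+B_v)+\tfrac12\zeta^\top\big(I-(I+B_v)^{-1}\big)\zeta=\tfrac12(\zeta^\top B_v\zeta-\operatorname{tr}B_v)-\tfrac14\|B_v\|_F^2+o_{\mathbb P}(1).$$
By Lemma 5, these experiments converge to the experiment of observing $\mathcal N(v,\mathcal I'^{-1})$.

Take a further subsequence along which $\mathbb E_{\theta_v}\psi$ converges for every rational $v$. When experiments converge to a dominated experiment, a pointwise limit of power functions is a power function in the limit experiment (van der Vaart, 1998, Theorem 15.1). Here the limit has level at most $\alpha$.

Consider the ellipsoid $v^\top\mathcal I'v=(1+2t)\nu$. After whitening it is a sphere, and the likelihood ratio of the uniform mixture over it is an increasing function of the norm. By the Neyman–Pearson lemma, the average power over the ellipsoid is at most $\pi_\alpha((1+2t)\nu)$. By (C.3), $v^\top\bar{\mathcal I}v>\nu$ on it.

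Power functions in the limit experiment are continuous. Hence there is a rational $v$ of bounded norm with $v^\top\bar{\mathcal I}v>\nu$ and limiting power at most $\pi_\alpha((1+2t)\nu)+t$. By Lemma 4, $\nu(\theta_v)\to v^\top\bar{\mathcal I}v$. Choosing $t$ small and then $s_1$ large proves (b). ∎

## Appendix D. Proofs of the Impossibility Results

### Appendix D.1. Proof of Proposition 1

Let $\Pi$ be the orthogonal projector onto $\ker(CQ^{1/2})$, and let $X=\Pi X\Pi$ be skew-symmetric. The matrix $O=Q^{1/2}e^XQ^{-1/2}$ satisfies $CO=C$ and $OQO^\top=Q$. Replacing $\mathbf x_t$ by $O\mathbf x_t$ shows that $(OA_kO^{-1})_k$ and $(A_k)_k$ give the same law of $\mathbf y$.

(a) If $M\ge N+2$, we can take $X\ne0$. The direction $\delta A_k=[Q^{1/2}XQ^{-1/2},A_k]$, $\delta Q=0$ lies in the kernel of the information. It is non-zero for a dense set of $(A_k)$. The determinant of the information is continuous, so it vanishes everywhere.

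(b) Rescale the sources so that $Q=I$ at the base point. Let $E_I$ and $E_J$ be the coordinate embeddings of the two patches. The derivative of the link block with respect to $X$ at zero is
$$X\mapsto\big(E_I^\top(XA_k-A_kX)E_J\big)_{k\le K}. \tag{D.1}$$
If this map is onto, the implicit function theorem lets us transform every nearby parameter into a null parameter. Surjectivity is the non-vanishing of a polynomial on the linear space of null $(A_k)$. It therefore suffices to find one example in that space.

The rank condition implies that no non-zero vector in the row space of $C$ is supported on $I$. Hence $\Pi E_I$ has rank $r$. The independence condition implies that no non-zero vector in $\ker C$ is supported on $I$. Hence $\Pi$ maps the vectors that vanish on $I$ onto $\ker C$.

Since $\dim\ker C\ge(K+1)r$, we can choose $A_k$ with zero rows on $I$ such that the columns of $\Pi E_I,\Pi A_1E_J,\dots,\Pi A_KE_J$ are linearly independent. Then (D.1) becomes $X\mapsto((\Pi E_I)^\top X\,\Pi A_kE_J)_k$. A skew-symmetric form can be prescribed freely between two jointly independent families of vectors, so this map is onto. ∎

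### Appendix D.2. Proof of Theorem 3

Pick $i\in I$ and $j\in J$. Form $m=\lfloor(M-2r)/2\rfloor$ disjoint pairs $(a,a')$ of sources outside the two patches. For $u\in[-\frac12,\frac12]^m$ and $t\in\{0,\delta\}$, set
$$A_1=t\,e_ie_j^\top+\sum_au_ae_ae_{a'}^\top,\qquad A_k=0\ \ (k\ge2),\qquad Q=I-A_1A_1^\top .$$
Then $Q$ is diagonal, $A_1^2=0$, and the parameter lies in $\Theta_1$. We have $\Gamma_0=I$, $\Gamma_1=A_1$ and $\Gamma_l=0$ for $l\ge2$.

Let $c_a$ denote the columns of $C$. Given $C$, the law of $\mathbf y$ depends on $(t,u)$ only through
$$t\,c_ic_j^\top+\Phi u,\qquad\Phi u:=\sum_au_ac_ac_{a'}^\top .$$

*The duration bound.* Take $u=0$. The two covariance matrices $\Xi_0$ and $\Xi_\delta$ of $\mathbf y_{1:T}$ are at least $\kappa^{-1}I$. The Kullback–Leibler divergence given $C$ is therefore
$$\lesssim\|\Xi_\delta-\Xi_0\|_F^2\lesssim T\delta^2\|c_i\|^2\|c_j\|^2 .$$
Its expectation is $O(\delta^2/\sigma^2)$. Pinsker's inequality gives the bound $\delta/\sigma$.

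*The sensor bound.* We may assume $N^2\le cM$ for a small constant $c$, since the bound is otherwise trivial. We use Theorem 3.1 of Oliveira (2013). It states that, for $m$ i.i.d. isotropic vectors in $\mathbb R^p$ whose unit marginals have fourth moment at most $\mathsf h^2$, the sample second-moment matrix has smallest eigenvalue at least
$$1-7\mathsf h\sqrt{(p+2\log(2/\gamma))/m}$$
with probability at least $1-\gamma$.

The vectors $M\,c_a\otimes c_{a'}$ satisfy this with $p=N^2$ and $\mathsf h=3$. Hence $\Phi\Phi^\top\gtrsim M^{-1}I$ with probability $1-2e^{-c'M}$. On that event there is $w=w(C)$ with
$$\Phi w=c_ic_j^\top,\qquad\|w\|\lesssim\sqrt M\,\|c_i\|\|c_j\| .$$

Under both hypotheses, draw the $u_a$ independently of each other and of $C$, with density $2\cos^2(\pi u)$ on $[-\frac12,\frac12]$. The square root of this density has a square-integrable weak derivative on $\mathbb R$. Since squared Hellinger distance is subadditive over products, the total variation distance between the laws of $u$ and $u+\delta w$ is $O(\delta\|w\|)$.

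We have $\delta c_ic_j^\top+\Phi u=\Phi(u+\delta w)$. By data processing, the same bound holds for the two mixture laws of $\mathbf y$ given $C$, for every $T$. Averaging over $C$ bounds their distance by $O(\delta N/\sqrt M+e^{-c'M})=O(N/\sqrt M)$. The left side of the inequality in Theorem 3 is at most this distance. ∎
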